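# Meshes that are slowest to release random subspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gordon's escape theorem says when a random subspace of codimension $m$ misses a subset $S$ of the sphere in $\mathbb R^n$, and Stojnic proved a converse under a duality hypothesis. We ask how gradual the passage from meeting to missing can be when $S$ is an arbitrary compact set. We show that it always takes $O(\sqrt{\min(m,n-m)})$ equations, and that spherical caps are asymptotically the slowest sets, constant included. We also determine all limit laws in this window: they are exactly the nondecreasing $1$-Lipschitz images of a Gaussian. One step of the proof is an asymptotically sharp isoperimetric inequality on the Grassmannian.

**Index Terms: Random subspaces; phase transitions; isoperimetry.**

## 1 Introduction

Suppose that a structured vector $x\in\mathbb R^n$ is to be recovered from $Ax$, where $A$ is an $m\times n$ matrix of independent standard normals. Many recovery methods succeed precisely when the null space of $A$ avoids a certain set $S$ of unit vectors. We call any nonempty compact $S\subset S^{n-1}$ a *mesh*.

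Draw the rows of $A$ one at a time, let $Y_m$ be the null space of the first $m$, and put
$$p_m=\mathbb P(Y_m\cap S\ne\emptyset),\qquad M(S)=\min\{m:\ Y_m\cap S=\emptyset\}.$$
Thus $p_m=\mathbb P(M>m)$. We set $p_m=1$ for $m\le0$ and $p_m=0$ for $m\ge n$. Two lines of earlier work describe this sequence.

The first uses the Gaussian width $w(S)=\mathbb E\max_{x\in S}\langle g,x\rangle$. Gordon [10] showed that $p_m$ is small once $\sqrt m-w(S)$ is large. Stojnic [17] showed that $p_m\to1$ when $w(S)-\sqrt m$ is of order $\sqrt n$, provided that $S$ satisfies certain duality and concentration hypotheses. He raised the problem of the best concentration constants, and suggested that constants valid for all sets might be very large.

The second uses integral geometry and applies to convex cones.

**Theorem 1** (Amelunxen, Lotz, McCoy and Tropp [1]). *Let $S$ be the set of unit vectors of a closed convex cone, and let $\delta$ be the mean squared norm of the projection of $g$ onto the cone. For $0<\eta<1$ put $a=\sqrt{8\log(4/\eta)}$. Then $p_m\ge1-\eta$ if $m\le\delta-a\sqrt n$, and $p_m\le\eta$ if $m\ge\delta+a\sqrt n$.*

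Sharper tail bounds are in [15], and central limit theorems are in [9, 13]. The recent paper [8] compares the numbers $p_m$ of a convex cone with those of a cap through Alexandrov–Fenchel inequalities. All of these results use convexity. Concentration of $\operatorname{dist}(Y_m,S)$ is no substitute, because it does not decide whether that distance is exactly zero.

We remove convexity altogether. Let $\Phi$ be the standard normal distribution function and let $\sigma^2=2m(n-m)/n$ be large. Informally, the result is that for $t>0$
$$\boxed{\ \Phi^{-1}(p_{m+t\sigma})\ \le\ \Phi^{-1}(p_m)-t+o(1).\ }$$

1. Every mesh satisfies this, and caps give equality.
2. There is no other restriction on the limiting shape of the transition.

The precise statements are Theorems 5 and 6. Section 2 collects the known results that we need. Section 3 contains the proofs, and Sections 4 and 5 discuss consequences, including those for Gordon's constants.

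## 2 Key theorems

We quote Gordon's theorem in the form used in [17]. It serves only for comparison.

**Theorem 2** ([10]). *If $d=\sqrt m-\frac1{4\sqrt m}-w(S)>0$, then $p_m\le3.5\,e^{-d^2/18}$.*

With $d=\mathbb E\chi_m-w(S)$, the constants $3.5$ and $18$ can be replaced by $1$ and $2$ [7].

Write $\varphi=\Phi'$ and $I=\varphi\circ\Phi^{-1}$, and let $Z$ be a standard normal variable. On a closed Riemannian manifold we normalize volume to be a probability measure and normalize perimeter accordingly. Put $P_t=e^{t\Delta}$ and $J(p)=\inf\{\operatorname{Per}(U):\mathbb P(U)=p\}$.

**Theorem 3.** *Suppose that the manifold is connected and has Ricci curvature at least $\rho\ge0$. Then:*

*(a) $J\ge\sqrt\rho\,I$.*

*(b) If $0<\mathbb P(U)<1$, then $|\nabla\Phi^{-1}(P_t1_U)|^2\le1/(2t)$ and $\mathbb E|\nabla P_t1_U|\le\operatorname{Per}(U)$.*

*(c) $J$ is concave.*

For (a) and (b) see Bakry and Ledoux [3] and [2, Chapters 3 and 8]. Part (c) goes back to Bavard and Pansu [4]; see [16].

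We apply this to the Grassmannian $\mathcal G_m$ of $m$-dimensional subspaces of $\mathbb R^n$, whose profile we denote by $J_m$. Its tangent space at $L$ is $\operatorname{Hom}(L,L^\perp)$ with the Hilbert–Schmidt norm, and its Ricci curvature is $n-2$. Throughout,
$$r=n-m,\qquad \kappa=\frac1m+\frac1r,$$
and $c,C$ are positive absolute constants.

Theorems 1 and 2 leave two questions about a general mesh.

1) For how many values of $m$ can $p_m$ stay away from both $0$ and $1$?

2) Which curves can it follow meanwhile?

## 3 Revisiting the passage from trapping to escape

### 3.1 Probabilistic view

We add two equations at a time. Fix $1\le m\le n-3$ and let $L_m=Y_m^\perp$. For $f\in L^2(\mathcal G_{m+2})$ define
$$Rf(L)=\mathbb E[f(L_{m+2})\mid L_m=L].$$
This average gains one full derivative.

**Lemma 1.** *The function $h=Rf$ lies in $H^1(\mathcal G_m)$, and*
$$\mathbb Eh^2+\frac{\mathbb E|\nabla h|^2}{m(r-2)}\le\mathbb Ef^2.\tag{1}$$

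*Proof.* By linearity and density we may take $f$ smooth.

First let $m=1$, and regard functions on $\mathcal G_1$ as even functions on the sphere. The operator $RR^*$ averages over a uniform unit vector $v'$ in a random three-dimensional subspace containing the given unit vector $v$. By Archimedes' theorem, $\langle v,v'\rangle$ is uniform on $[-1,1]$.

By the Funk–Hecke formula, $RR^*$ therefore acts on spherical harmonics of even degree $k$ as multiplication by $\mu=\frac12\int_{-1}^1Q$. Here $Q$ is the Gegenbauer polynomial with $Q(\pm1)=1$ and
$$(1-s^2)Q''-(n-1)sQ'+\lambda Q=0,\qquad\lambda=k(k+n-2).$$
Integration by parts gives $\int(1-s^2)Q''=2\int sQ'$ and $\int sQ'=2-2\mu$. Integrating the equation gives $\lambda\mu=(n-3)(1-\mu)$, that is,
$$\frac1\mu=1+\frac\lambda{n-3}.\tag{2}$$
If $(e_j)$ is an orthonormal basis of even harmonics, the functions $R^*e_j/\sqrt{\mu_j}$ are orthonormal. Bessel's inequality yields $\sum_j\langle h,e_j\rangle^2/\mu_j\le\mathbb Ef^2$, which is (1).

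For general $m$, condition on $L_{m-1}$ and write $L_m=L_{m-1}\oplus\mathbb Rv$ with a unit vector $v\perp L_{m-1}$. Apply the first case in $L_{m-1}^\perp$, which has dimension $r+1$. The gradient of $h$ with respect to $v$ is $(\nabla h)v$, so
$$\mathbb Eh^2+\frac{\mathbb E|(\nabla h)v|^2}{r-2}\le\mathbb Ef^2.$$
Given $L_m$, the line $\mathbb Rv$ is uniform in $L_m$. Hence $\mathbb E|(\nabla h)v|^2=\mathbb E|\nabla h|^2/m$. ∎

Identity (2) is Helgason's inversion formula for the Radon transform over great two-spheres [12]. Our use of it is in the spirit of the bounds on projections by capacities in [14].

Suppose that $0<p_m<1$, and let $f$ be the indicator of $Y_{m+2}\cap S=\emptyset$. Then $0\le h\le1$, and $h=1$ whenever $Y_m$ already misses $S$. Also $\nabla h=0$ almost everywhere on $\{h=1\}$. By (1) and the arithmetic–geometric mean inequality,
$$p_m-p_{m+2}\ \ge\ \mathbb E[h^2;\,h<1]+\frac{\mathbb E|\nabla h|^2}{m(r-2)}\ \ge\ \frac{\mathbb E|\nabla(h^2)|}{\sqrt{m(r-2)}}.$$

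By the coarea formula, $\mathbb E|\nabla(h^2)|\ge\int_0^1J_m(\pi_s)\,ds$, where $\pi_s=\mathbb P(h^2\le s)$. For $s<1$ we have $\pi_s\le p_m$, so concavity gives $J_m(\pi_s)\ge J_m(p_m)\pi_s/p_m$. Moreover $\int_0^1\pi_s\,ds=1-\mathbb Eh^2\ge p_{m+2}$. We conclude that
$$p_m-p_{m+2}\ \ge\ \frac{p_{m+2}}{p_m}\cdot\frac{J_m(p_m)}{\sqrt{m(r-2)}}.\tag{3}$$

### 3.2 Geometric view

Theorem 3(a) gives $J_m\ge\sqrt{n-2}\,I$, which misses the true constant by a factor $\sqrt2$. We recover this factor by showing that no vector field on $\mathcal G_m$ is close to parallel.

Write $\mathcal G_m=O(n)/(O(m)\times O(r))$, and use indices $i,j\le m<\alpha,\beta$. Let $X_{ab}$ be the left-invariant derivative on $O(n)$ in the direction $e_ae_b^T-e_be_a^T$. A vector field on $\mathcal G_m$ is an $m\times r$ matrix function $V$ on $O(n)$ with $V(O\operatorname{diag}(k_1,k_2))=k_1^TV(O)k_2$. Its covariant derivative has entries $(\nabla V)_{i\alpha,j\beta}=X_{i\alpha}V_{j\beta}$.

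For a tensor $B=(B_{i\alpha,j\beta})$, define the partial traces
$$T_{\alpha\beta}=\sum_iB_{i\alpha,i\beta},\qquad T'_{ij}=\sum_\alpha B_{i\alpha,j\alpha}.$$
Let $\Pi$ be the orthogonal projection onto tensors of the form $\delta_{ij}N_{\alpha\beta}+N'_{ij}\delta_{\alpha\beta}$. The projections onto these two summands commute, so
$$\|\Pi B\|^2=\frac{|T|^2}m+\frac{|T'|^2}r-\frac{(\operatorname{tr}T)^2}{mr}.\tag{4}$$
In particular, $\|\Pi(x\otimes x)\|^2\le\kappa|x|^4$ for every tangent vector $x$.

**Lemma 2.** *Every smooth vector field on $\mathcal G_m$ satisfies*
$$(1-\kappa)\,n\,\mathbb E|V|^2\le\mathbb E\|\Pi\nabla V\|^2+2\kappa\,\mathbb E\|\nabla V\|^2.$$

*Proof.* Matrix multiplication gives $[X_{i\alpha},X_{j\beta}]=-\delta_{\alpha\beta}X_{ij}-\delta_{ij}X_{\alpha\beta}$. Differentiating the transformation rule of $V$ gives
$$\sum_jX_{ij}V_{j\beta}=(m-1)V_{i\beta},\qquad\sum_\beta X_{\alpha\beta}V_{j\beta}=(r-1)V_{j\alpha}.$$
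Take $B=\nabla V$. Integrate by parts, commute the two derivatives, and integrate by parts again:
$$\mathbb E|T|^2=\sum\mathbb E[X_{i\alpha}V_{i\beta}\,X_{j\alpha}V_{j\beta}]=\sum\mathbb E[X_{j\alpha}V_{i\beta}\,X_{i\alpha}V_{j\beta}]+r(m-1)\mathbb E|V|^2.$$
The last sum has absolute value at most $\mathbb E\|B\|^2$, by Cauchy–Schwarz. The same computation applies to $T'$ and $\operatorname{tr}T$, and we obtain
$$\begin{aligned}
\mathbb E|T|^2&\ge r(m-1)\mathbb E|V|^2-\mathbb E\|B\|^2,\\
\mathbb E|T'|^2&\ge m(r-1)\mathbb E|V|^2-\mathbb E\|B\|^2,\\
\mathbb E(\operatorname{tr}T)^2&\le(n-2)\mathbb E|V|^2+\mathbb E\|B\|^2.
\end{aligned}$$
Insert these in (4). The coefficient of $\mathbb E|V|^2$ is $n-n\kappa+2-\frac{n-2}{mr}\ge(1-\kappa)n$. That of $\mathbb E\|B\|^2$ is $-\kappa-\frac1{mr}\ge-2\kappa$. ∎

We now run the heat flow as in [3], keeping the Hessian term as Carlen and Kerce [6] do. Let $U\subset\mathcal G_m$ have measure $p\in(0,1)$ and finite perimeter $\mathcal P$. Put
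$$\ell=\log\frac1{I(p)}>\frac12,\qquad\theta=(\kappa\ell)^{1/3},$$
and assume that $\theta<1/11$. Then $4/n\le\kappa\le2\theta^3\le\theta$. For $t>0$ let
$$u=\Phi^{-1}(P_t1_U),\quad\omega=\varphi(u),\quad\Gamma=|\nabla u|^2,\quad F(t)=\mathbb E\omega,\quad G(t)=\mathbb E\omega\Gamma.$$

With $\Box=\partial_t-\Delta$ we have $\Box u=-u\Gamma$ and $\Box\omega=\omega\Gamma$. Bochner's formula gives
$$\Box\Gamma=-2\Gamma^2-2u\langle\nabla u,\nabla\Gamma\rangle-2\|\nabla^2u\|^2-2(n-2)\Gamma.$$
Since $\nabla\omega=-u\omega\nabla u$, the terms containing $\nabla\Gamma$ cancel in $\Box(\omega\Gamma)$. Therefore
$$F'=G,\qquad G'=-\mathbb E\omega\Gamma^2-2a^2-2(n-2)G,\qquad\text{where }a^2=\mathbb E\omega\|\nabla^2u\|^2.\tag{5}$$

Apply Lemma 2 to $V=\sqrt\omega\,\nabla u$, for which $\nabla V=\sqrt\omega\,(\nabla^2u-\frac u2\nabla u\otimes\nabla u)$. With $b^2=\frac14\mathbb E\omega u^2\Gamma^2$, the triangle inequality and the remark after (4) give
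$$(1-\kappa)nG\le(a+\sqrt\kappa\,b)^2+2\kappa(a+b)^2\le(1+5\theta)a^2+\frac{6\kappa}\the\!b^2\Big|_{\the=\theta}.$$
That is, $(1-\kappa)nG\le(1+5\theta)a^2+6\kappa b^2/\theta$.

By considering $u^2\le8\ell$ and $u^2>8\ell$ separately, one sees that $u^2\varphi(u)\le8\ell\varphi(u)+I(p)^2$. Since $\Gamma\le1/(2t)$, it follows that $b^2\le\ell G/t+I(p)^2/(16t^2)$. Thus for $t\ge t_0:=\theta/n$,
$$a^2\ge(1-6\theta)nG-\frac{6\kappa b^2}{\theta}\ge(1-12\theta)nG-\frac{\theta^2I(p)^2}{t^2}.$$

Put $y=F^2$ and $K=(2-13\theta)n$. Substitute the last bound in (5), and use $\theta n\ge2$, $\mathbb E\omega\Gamma^2\ge G^2/F$ and $F\le\frac12$. This gives
$$y''\le-2Ky'+\frac{2\theta^2I(p)^2}{t^2}\qquad(t\ge t_0).$$
We have $y'\ge0$ and $y(\infty)=I(p)^2$, so integration yields
$$2K\big(I(p)^2-y(t_0)\big)\le y'(t_0)+2\theta nI(p)^2.\tag{6}$$

By Theorem 3(b), $G=\mathbb E\big[|\nabla u|\,|\nabla P_t1_U|\big]\le\mathcal P/\sqrt{2t}$. Since $F(0+)=0$, also $F\le\mathcal P\sqrt{2t}$. Hence $y(t_0)\le2t_0\mathcal P^2$ and $y'(t_0)\le2\mathcal P^2$, and (6) becomes
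$$(2-14\theta)\,nI(p)^2\le(1+4\theta)\mathcal P^2.\tag{7}$$

To state the outcome, define
$$\gamma(p)=\max\Big\{1,\ 2-22\Big(\kappa\log\frac1{I(p)}\Big)^{1/3}\Big\}.$$

**Theorem 4** (Isoperimetry on the Grassmannian). *For $1\le m<n$ and $0<p<1$,*
$$J_m(p)^2\ge\Big(2-22\big(\kappa\log\tfrac1{I(p)}\big)^{1/3}\Big)\,n\,I(p)^2.$$

*Proof.* If $\theta\ge1/11$ the right side is nonpositive. Otherwise use (7) and $(2-22\theta)(1+4\theta)\le2-14\theta$. ∎

**Theorem 5** (Released from a mesh). *Let $S$ be any mesh.*

*1) If $1\le m\le n-3$ and $0<p_m<1$, then*
$$p_m-p_{m+2}\ \ge\ \frac{p_{m+2}}{p_m}\,I(p_m)\sqrt{\kappa\,\gamma(p_m)}.\tag{8}$$

*2) Let $m_0$ be the least $m$ with $p_m\le\frac12$, and let $v=\min(m_0,n-m_0)$. For all integers $t\ge1$,*
$$p_{m_0+t}\le Ce^{-ct^2/(v+t)},\qquad p_{m_0-t}\ge1-Ce^{-ct^2/(v+t)}.\tag{9}$$

*Proof.* Part 1 follows from (3), Theorem 3(a) and Theorem 4, because $\frac{n-2}{m(r-2)}=\frac1m+\frac1{r-2}\ge\kappa$.

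For part 2, put $z_m=\log\frac{1-p_m}{p_m}$ and $s^2=v+t$. If $|m-m_0|\le t$, then $\kappa\ge s^{-2}$. Divide (8) by $p_{m+2}(1-p_m)$. Using the symmetry of $I$ and $I(p)\sim p\sqrt{2\log(1/p)}$ as $p\to0$, we get
$$z_{m+2}-z_m\ge\log\Big(1+\frac{I(p_m)}{s\,p_m(1-p_m)}\Big)\ge c_1\min\Big(1,\frac{\sqrt{1+|z_m|}}s\Big)$$
with an absolute $c_1\in(0,1]$.

Move upward from $m_0$, or downward from $m_0-1$, in steps of two, staying within $t$ of $m_0$. If $z$ becomes infinite, the corresponding bound in (9) is trivial. Otherwise the successive values $x_k$ of $|z|$ increase, and in either direction they satisfy
$$x_{k+1}\ge x_k+c_1\min\big(1,\sqrt{1+x_k}/s\big).$$
Induction gives $1+x_k\ge(1+c_1k/(6s))^2$ for $k\le s^2$. Take $k=\lfloor(t-1)/2\rfloor$. ∎

### 3.3 An alternative formulation

We now show that (8) is asymptotically the only constraint. Fix a unit vector $e$, and let $B_m$ be the squared norm of its projection onto $L_m$. The subspace $Y_m$ meets the double cap
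$$\operatorname{Cap}(\beta)=\{x\in S^{n-1}:\langle x,e\rangle^2\ge1-\beta\}$$
exactly when $B_m\le\beta$. Since $B_m$ has law $\operatorname{Beta}(m/2,r/2)$,
$$\frac{nB_m-m}{\sqrt{2mr/n}}\Longrightarrow Z\qquad\text{as }m,r\to\infty.\tag{10}$$
By thinning caps, we can prescribe a different radius for each codimension.

**Lemma 3.** *Let $1\ge\beta_1\ge\dots\ge\beta_{n-1}\ge0$ and $\varepsilon>0$. There is a mesh with $0\le\mathbb P(B_m\le\beta_m)-p_m\le\varepsilon$ for all $1\le m<n$.*

*Proof.* Choose independent uniform subspaces $W_{jk}$ of dimension $j+1$, and let
$$S=\{e\}\cup\bigcup_{j=1}^{n-1}\bigcup_{k=1}^N\big(\operatorname{Cap}(\beta_j)\cap W_{jk}\big).$$
Almost surely $Y_m$ misses $e$, and by a dimension count it misses every piece with $j<m$. The other pieces lie in $\operatorname{Cap}(\beta_m)$. Hence $p_m\le\mathbb P(B_m\le\beta_m)$ for every choice of the $W_{jk}$.

Conversely, fix $Y_m$ with $B_m<\beta_m$. The intersections $Y_m\cap W_{mk}$ are independent uniform lines in $Y_m$, and each meets $\operatorname{Cap}(\beta_m)$ with positive probability. So the mean of $\sum_m(\mathbb P(B_m\le\beta_m)-p_m)$ over the $W_{jk}$ tends to zero as $N\to\infty$, and some choice works. ∎

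**Theorem 6** (Released from a mesh – all limit laws). *Let $m_k\to\infty$ and $n_k-m_k\to\infty$, and put $\sigma_k^2=2m_k(n_k-m_k)/n_k$. A probability law on $\mathbb R$ is the weak limit of*
$$\frac{M(S_k)-m_k}{\sigma_k}$$
*for some meshes $S_k\subset S^{n_k-1}$ if and only if it is the law of $\psi(Z)$ for a nondecreasing $1$-Lipschitz function $\psi$.*

*Proof.* Let $D$ be a distribution function. Its quantile map $\psi=D^{-1}\circ\Phi$ is $1$-Lipschitz exactly when
$$H(t)=t-\Phi^{-1}(D(t))\in[-\infty,\infty]$$
is nonincreasing. This follows from $\Phi^{-1}(D(t))=\sup\{z:\psi(z)\le t\}$.

Suppose that $D$ is a limit. Let $s<t$ be continuity points with $D(s)>0$ and $D(t)<1$. For $m$ between $\lfloor m_k+s\sigma_k\rfloor$ and $\lfloor m_k+t\sigma_k\rfloor$, the numbers $p_m$ stay away from $0$ and $1$. Uniformly in this range, $\kappa=(2+o(1))/\sigma_k^2$ and $\gamma(p_m)\to2$. Solving (8) for $p_{m+2}$ and using $(\Phi^{-1})'=1/I$ gives
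$$\Phi^{-1}(p_{m+2})\le\Phi^{-1}(p_m)-\frac{2+o(1)}{\sigma_k}.$$
Summing over $(t-s)\sigma_k/2+O(1)$ steps gives $H(t)\le H(s)$. Monotonicity of $D$ extends this to all $s<t$.

Conversely, suppose that $H$ is nonincreasing. Apply Lemma 3 with $\varepsilon=1/k$ and
$$\beta_m=\frac1{n_k}\Big(m_k+\sigma_kH\Big(\frac{m-m_k}{\sigma_k}\Big)\Big),$$
truncated to $[0,1]$. If $t$ is a continuity point of $D$ and $m=\lfloor m_k+t\sigma_k\rfloor$, then (10) gives $p_m\to\Phi(H(t)-t)=1-D(t)$. ∎

### 3.4 Comments

1. Caps give $\psi(z)=z+\text{const}$, so the limiting value $2$ of $\gamma$ cannot be increased. By (3), neither can the constant $2$ in Theorem 4.

2. The bounds (9) make all moments of $(M-m_0)/\sqrt{v+1}$ bounded. Theorem 6 and the Gaussian Poincaré inequality then give, uniformly over meshes as $v\to\infty$,
$$\operatorname{Var}M\le(1+o(1))\,\frac{2m_0(n-m_0)}n.$$

3. Theorem 5 uses only that a subspace of an escaping subspace also escapes. It therefore holds for every measurable monotone property of real subspaces. In this sense it is an analogue of the Kruskal–Katona and Bollobás–Thomason theorems [5].

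4. We prove that caps are extremal only asymptotically. The exact version would say that the numbers $\beta_m$ defined by $p_m=\mathbb P(B_m\le\beta_m)$ are always nonincreasing. For $n=3$ this would already imply the double cap bound $1-1/\sqrt2$ in Witsenhausen's problem on sets without orthogonal pairs.

## 4 Discussion – what the results give

### 4.1 Gordon's constants

Theorem 5 does not locate $m_0$. The following bound connects it to the width. For convex cones it follows from the Crofton formula and the inequality $\delta\le w^2+1$ in [1].

**Lemma 4.** *Every mesh satisfies $\mathbb EM\le w(S)^2+2$.*

*Proof.* Put $\eta_S(g)=\max(0,\max_{x\in S}\langle g,x\rangle)$ and $\eta_\emptyset=0$. For independent standard Gaussian vectors $g,a$, consider the planar convex hull of the origin and the points $(\langle g,x\rangle,\langle a,x\rangle)$, $x\in S$.

Its law is rotation invariant, and its support function is $k(\vartheta)=\eta_S(g\cos\vartheta+a\sin\vartheta)$. Its radial function $\rho$ satisfies $\rho(0)\ge\eta_{S\cap a^\perp}(g)$. Twice its area equals both $\int\rho^2$ and $\int(k^2-k'^2)$. Hence
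$$\mathbb E\eta_{S\cap a^\perp}^2\le\mathbb E\eta_S^2-\mathbb E|\nabla\eta_S|^2.$$

The function $\max_{x\in S}\langle g,x\rangle$ has gradient of norm one almost everywhere, so its zero set is null. Therefore
$$\mathbb E|\nabla\eta_S|^2=\mathbb P\big(\max_{x\in S}\langle g,x\rangle\ge0\big)\ge\mathbb P(S\cap g^\perp\ne\emptyset).$$
Apply these bounds to each $S\cap Y_m$ and sum over $m\ge0$. This gives $\sum_{m\ge1}p_m\le\mathbb E\eta_S^2\le w(S)^2+1$, where the last step is the Poincaré inequality. Add $p_0=1$. ∎

For fixed $d>0$, let $\mathcal T_m(d)$ be the supremum of $p_m$ over all $n$ and all meshes with $w(S)\le\sqrt m-d$.

**Corollary.** *Define $t_d$ by $\mathbb E(t_d-Z)_+=\sqrt2\,d$. Then*
$$\Phi(-\sqrt2\,d)\le\liminf_{m\to\infty}\mathcal T_m(d)\le\limsup_{m\to\infty}\mathcal T_m(d)\le\Phi(-t_d)\le e^{-d^2}.$$

*Proof.* A single cap of angular radius $\arcsin(w/\sqrt n)$ has width at most $w+o(1)$ as $n\to\infty$, and its $p_m$ tends to $\mathbb P(\chi_m\le w)$. Letting $w\uparrow\sqrt m-d$ and then $m\to\infty$ proves the first inequality.

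For the upper bound, take meshes with $m\to\infty$ and $p_m\to p>0$, and let $\sigma^2=2m(n-m)/n$. Lemma 4 gives
$$\mathbb EM\le m-2d\sqrt m+O(1).\tag{11}$$
Note that $v\le\sigma^2+|m-m_0|$. If $m_0<m$, then (9) and $p>0$ force $m-m_0=O(\sigma)$. If $m_0>m$, then (11) and $|\mathbb EM-m_0|\le C\sqrt{v+1}$ force $m_0-m=O(\sigma)$. So $(M-m)/\sigma$ is bounded in $L^2$, and (11) implies that $\sigma\to\infty$.

By Theorem 6, $(M-m)/\sigma\Rightarrow\psi(Z)$ along a subsequence. Since $\sigma\le\sqrt{2m}$, we have $\mathbb E\psi(Z)\le-\sqrt2\,d$. Also $p\le\mathbb P(\psi(Z)\ge0)$.

Let $t=\inf\{z:\psi(z)\ge0\}$, which is finite by these two facts. Then $\psi(z)\ge-(t-z)_+$, so $t\ge t_d$ and $p\le\Phi(-t_d)$. The last inequality of the corollary is Gaussian concentration for the $1$-Lipschitz function $(t_d-Z)_+$. ∎

For large $m$, Gordon's $3.5$ and $18$ can thus both be replaced by $1$, and the second cannot be lowered further. The bounds $\Phi(-\sqrt2\,d)$ and $\Phi(-t_d)$ differ at fixed $d$. Their ratio tends to one as $d\to\infty$, because $\sqrt2\,d=t_d+\mathbb E(Z-t_d)_+$.

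### 4.2 An example without convexity

Let $0<q\le1$ and $1\le k\le n$. Every $k$-sparse vector is the unique $\ell_q$ minimizer consistent with its measurements exactly when $Y_m$ misses
$$S=\Big\{x\in S^{n-1}:\ \max_{|\Lambda|=k}\sum_{i\in\Lambda}|x_i|^q\ge\frac12\sum_i|x_i|^q\Big\};$$
see [11]. The cone over this set is in general not convex, even for $q=1$, so Theorem 1 does not apply.

Theorems 5 and 6 do apply. For any $k$ and $q$, the probability of recovering all $k$-sparse vectors rises from $2.5\%$ to $97.5\%$ within $(2.78+o(1))\sqrt n$ equations. This follows from $\sigma\le\sqrt{n/2}$ and $2\Phi^{-1}(0.975)<3.92$.

## 5 Conclusion

Convexity and duality help to locate the point at which a mesh stops trapping random subspaces, but the transition is sharp without them. Its width is asymptotically at most that of a cap, and every limiting shape at least as steep as a cap's occurs. The proof rests on two facts: averaging over two equations controls a gradient on the Grassmannian, and for sets of moderate measure the isoperimetry of a large Grassmannian behaves as if its Ricci curvature were doubled.

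## References

[1] D. Amelunxen, M. Lotz, M. McCoy and J. Tropp. Living on the edge: phase transitions in convex programs with random data. *Inf. Inference* 3, 2014.

[2] D. Bakry, I. Gentil and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

[3] D. Bakry and M. Ledoux. Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. *Invent. Math.* 123, 1996.

[4] C. Bavard and P. Pansu. Sur le volume minimal de $\mathbb R^2$. *Ann. Sci. École Norm. Sup.* 19, 1986.

[5] B. Bollobás and A. Thomason. Threshold functions. *Combinatorica* 7, 1987.

[6] E. Carlen and C. Kerce. On the cases of equality in Bobkov's inequality and Gaussian rearrangement. *Calc. Var.* 13, 2001.

[7] V. Chandrasekaran, B. Recht, P. Parrilo and A. Willsky. The convex geometry of linear inverse problems. *Found. Comput. Math.* 12, 2012.

[8] Extremal properties of circular cones. arXiv:2612.27645, 2026.

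[9] L. Goldstein, I. Nourdin and G. Peccati. Gaussian phase transitions and conic intrinsic volumes: Steining the Steiner formula. *Ann. Appl. Probab.* 27, 2017.

[10] Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Lecture Notes in Math.* 1317, 1988.

[11] R. Gribonval and M. Nielsen. Highly sparse representations from dictionaries are unique and independent of the sparseness measure. *Appl. Comput. Harmon. Anal.* 22, 2007.

[12] S. Helgason. Differential operators on homogeneous spaces. *Acta Math.* 102, 1959.

[13] Z. Kabluchko. Central limit theorems for conic intrinsic volumes and Wiener chaos analysis of convex cones. arXiv:2611.39126, 2026.

[14] P. Mattila. Orthogonal projections, Riesz capacities, and Minkowski content. *Indiana Univ. Math. J.* 39, 1990.

[15] M. McCoy and J. Tropp. From Steiner formulas for cones to concentration of intrinsic volumes. *Discrete Comput. Geom.* 51, 2014.

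[16] E. Milman. On the role of convexity in isoperimetry, spectral gap and concentration. *Invent. Math.* 177, 2009.

[17] M. Stojnic. Meshes that trap random subspaces. arXiv preprint, April 2013.
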